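\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.8cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{A Primal Convergence Proof for the Inexact Boosted\\ Difference of Convex Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Ferreira, Mordukhovich, Santos, and Souza on the Inexact nonmonotone Boosted Difference of Convex Algorithm (InmBDCA). The theorem says that accumulation points of the iterates are critical, even when neither convex component is differentiable. Our proof rests on one inequality between function values that contains a free vector. A particular choice of this vector gives sufficient decrease. Keeping the vector fixed and passing to the limit gives criticality. There is thus no need to bound the subgradients produced by the algorithm, to extract a convergent subsequence of them, or to identify its limit. The argument covers all four parameter regimes of the original theorem, and it allows summable errors in the regime where exact subgradients were required. The stepsize estimate and iteration-complexity bounds follow in a few more lines.
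\end{abstract}

\section{Introduction}

This paper concerns the minimization of a {\em Difference of Convex} (DC) function $\phi=g-h$ when {\em neither} component is assumed to be differentiable. Such problems arise in clustering, multidimensional scaling, location theory, and image recovery; see \cite{AV,FSS,LQZ} and the references therein.

The basic method for them is the DC Algorithm (DCA) \cite{PL,PS}, which replaces $h$ by an affine minorant at the iterate $x^k$ and minimizes the resulting convex function to get a point $y^k$. Arag\'on Artacho, Fleming, and Vuong \cite{AFV} added a linesearch from $y^k$ along $d^k=y^k-x^k$. The resulting Boosted DC Algorithm requires $g$ to be smooth; see also \cite{AV}. Ferreira, Santos, and Souza \cite{FSS} removed this requirement by letting the linesearch increase $\phi$ by a controlled amount $\nu_k$. Ferreira, Mordukhovich, Santos, and Souza \cite{FMSS} then allowed errors both in the subgradient of $h$ and in the subproblem, which led to InmBDCA. Their main result \cite[Theorems~17--20]{FMSS} is that every accumulation point of the iterates is {\em critical}, under any of four conditions on $\nu_k$.

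The proof in \cite{FMSS} follows the usual pattern for DC methods, which has a primal half and a dual half. The primal half derives $d^k\to0$ from a decrease estimate. The dual half returns to the subgradients computed by the algorithm. It shows that they are bounded along a subsequence, passes to a further subsequence on which they converge, and checks that the limit lies in both subdifferentials. Limits of subgradients are taken in the same way in \cite[Theorem~4.3]{FSS}, in \cite[Theorem~3.4]{Niu}, and in the recent study of another inexact DCA by Khanh et al.\ \cite[Theorem~3.5]{KKMTV}. Gratton and Toint \cite{GT} have simplified the complexity analysis of DCA, but for smooth components and exact subproblems.

We show that {\em no limit of subgradients is needed}. The decrease estimate is the case $u=-d^k$ of the inequality
\[
g(y^k+u)+h(x^k-u)\ \ge\ g(y^k)+h(x^k)+\frac{\sigma}{2}\|u\|^2-\theta\|d^k\|\,\|u\|-\varepsilon_k,
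\]
where $\sigma$ is the modulus of strong convexity and $\theta,\varepsilon_k$ are the error tolerances. Proving it for every $u$ costs no more than proving it for $u=-d^k$. At an accumulation point $\bar x$, continuity turns it into $g(\bar x+u)+h(\bar x-u)\ge g(\bar x)+h(\bar x)$, which is criticality written in terms of function values. This last equivalence is classical convex analysis, and the telescoping by which we get $d^k\to0$ is also standard. Our contribution is to let one inequality serve for both decrease and criticality, which we have not seen done for DC algorithms. No result of \cite{FMSS} is used in the proofs.

Here is the plan of the paper. Section~\ref{sec2} lists the textbook facts that we use. Section~\ref{sec3} states the problem and proves the criterion for criticality. Section~\ref{sec4} recalls the algorithm and derives the inequality above, and Section~\ref{sec5} recalls the rules for $\nu_k$. The convergence theorem is proved in Section~\ref{sec6}. Section~\ref{sec7}, on which the theorem does not depend, treats stepsizes and complexity. Section~\ref{sec8} concludes.

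\section{Background from Convex Analysis}\label{sec2}

A function $f:\R^n\to\R$ is {\em strongly convex} with modulus $\sigma>0$ if $f-(\sigma/2)\|\cdot\|^2$ is convex, that is, if
\begin{equation}\label{sc}
f(tx+(1-t)y)\le tf(x)+(1-t)f(y)-\frac{\sigma}{2}t(1-t)\|x-y\|^2
\end{equation}
for all $x,y\in\R^n$ and $t\in[0,1]$. For a convex function $f$ and $\varepsilon\ge0$, we write
\[
\partial_\varepsilon f(x):=\big\{v\in\R^n : f(x+u)\ge f(x)+\langle v,u\rangle-\varepsilon\ \text{ for all }u\in\R^n\big\}
\]
and $\partial f(x):=\partial_0f(x)$. The following facts can be found in \cite[Corollary~10.1.1 and Theorem~23.4]{Roc} and \cite[Theorems~5.24 and~5.25]{Beck}.

\begin{proposition}\label{basic}
Let $f:\R^n\to\R$ be convex.
\begin{enumerate}[label={\bf(\roman*)}]
\item The function $f$ is continuous, and $\partial f(x)\ne\varnothing$ for every $x$.
\item If $f$ is strongly convex with modulus $\sigma$, then it has a minimizer, and
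$f(x+u)\ge f(x)+\langle v,u\rangle+(\sigma/2)\|u\|^2$ for all $x,u\in\R^n$ and $v\in\partial f(x)$.
\end{enumerate}
\end{proposition}

\section{Problem Statement and Criticality}\label{sec3}

We study the problem
\begin{equation}\label{dc}
\min_{x\in\R^n}\ \phi(x):=g(x)-h(x)
\end{equation}
under the {\em standing assumptions} of \cite{FMSS}:
\begin{itemize}[leftmargin=3em]
\item[(H1)] The functions $g,h:\R^n\to\R$ are strongly convex with modulus $\sigma>0$.
\item[(H2)] The value $\bar\phi:=\inf_{x\in\R^n}\phi(x)$ is finite.
\end{itemize}
A point $\bar x$ is {\em critical} for \eqref{dc} if $\partial g(\bar x)\cap\partial h(\bar x)\ne\varnothing$.

The next lemma describes criticality without subgradients. It is the classical condition for exactness of an infimal convolution, and it is also immediate from the sum rule \cite[Theorem~23.8]{Roc}. We prove it directly, to show that the existence of one subgradient is all that it requires.

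\begin{lemma}\label{crit}
A point $\bar x$ is critical for \eqref{dc} if and only if
\begin{equation}\label{primal}
g(\bar x+u)+h(\bar x-u)\ge g(\bar x)+h(\bar x)\quad\text{for all }u\in\R^n.
\end{equation}
\end{lemma}
\begin{proof}
Adding the two inequalities satisfied by a common subgradient gives \eqref{primal}. Conversely, assume \eqref{primal}. After translating and adding constants, we have $\bar x=0$ and $g(0)=h(0)=0$. Put
\[
p(v):=\inf_{u\in\R^n}\{g(u)+h(v-u)\}.
\]
Then $p\le g$, $p\le h$, and $p(0)=0$. The infimum is finite, since convexity and \eqref{primal} give $g(u)+h(v-u)+h(-v)\ge2g(u/2)+2h(-u/2)\ge0$. As a partial infimum of a jointly convex function, $p$ is convex, so it has a subgradient $\zeta$ at $0$. Hence $\langle\zeta,\cdot\rangle\le p\le\min\{g,h\}$, and so $\zeta\in\partial g(0)\cap\partial h(0)$.
\end{proof}

\section{The Algorithm and the Exchange Inequality}\label{sec4}

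In this section, we recall \cite[Algorithm~2]{FMSS} and derive the one estimate on which our analysis is based.

\medskip\hrule
\begin{algorithm}[InmBDCA]\label{alg}\mbox{}
\begin{description}
\item[Step 1.] The data are $x^0\in\R^n$, $\rho>0$, $\beta\in(0,1)$, $\theta\in[0,\sigma/2)$, and tolerances $\varepsilon_k\ge0$. Start with $k=0$.
\item[Step 2.] Select $w^k\in\partial_{\varepsilon_k}h(x^k)$, and find $y^k$ and $\xi^k\in\partial g(y^k)$ with $\|w^k-\xi^k\|\le\theta\|y^k-x^k\|$.
\item[Step 3.] Let $d^k:=y^k-x^k$, and stop if $d^k=0$. Otherwise select $\nu_k\ge0$ and $\bar\lambda_k\ge0$, and let $\lambda_k$ be the first of the numbers $\lambda=\bar\lambda_k,\beta\bar\lambda_k,\beta^2\bar\lambda_k,\ldots$ for which
\begin{equation}\label{ls}
\phi(y^k+\lambda d^k)\le\phi(y^k)-\rho\lambda^2\|d^k\|^2+\nu_k.
\end{equation}
\item[Step 4.] Put $x^{k+1}:=y^k+\lambda_kd^k$, increase $k$ by one, and return to Step~2.
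\end{description}
\end{algorithm}
\hrule\medskip

As observed in \cite{FMSS}, the method is {\em well-defined} when $\nu_k>0$. In Step~2 one may take a minimizer $y^k$ of $g-\langle w^k,\cdot\rangle$ and $\xi^k=w^k$, and \eqref{ls} holds for small $\lambda$ by continuity. If the method stops, then $w^k=\xi^k\in\partial g(x^k)\cap\partial_{\varepsilon_k}h(x^k)$. From now on we consider any run that produces an infinite sequence $(x^k)_{k\in\N}$, with $\nu_k=0$ permitted, and we set
\[
c:=\sigma/2-\theta>0.
\]

The following {\em exchange inequality} says that little can be gained by moving a vector $u$ from the argument of $h$ to the argument of $g$.

\begin{proposition}\label{exch}
For all $k\in\N$ and $u\in\R^n$, we have
\begin{equation}\label{key}
g(y^k+u)+h(x^k-u)\ \ge\ g(y^k)+h(x^k)+\frac{\sigma}{2}\|u\|^2-\theta\|d^k\|\,\|u\|-\varepsilon_k.
\end{equation}
\end{proposition}
\begin{proof}
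Step~2 and Proposition~\ref{basic}(ii) give
\[
g(y^k+u)\ge g(y^k)+\langle\xi^k,u\rangle+\frac{\sigma}{2}\|u\|^2,\qquad
h(x^k-u)\ge h(x^k)-\langle w^k,u\rangle-\varepsilon_k.
\]
Add these inequalities and use $\langle\xi^k-w^k,u\rangle\ge-\theta\|d^k\|\,\|u\|$.
\end{proof}

The vectors $w^k$ and $\xi^k$ play no further part in the convergence proof.

\section{Strategies for the Nonmonotonicity Parameter}\label{sec5}

With the abbreviation
\[
s_k:=\phi(x^k)-\phi(x^{k+1})+\nu_k+\varepsilon_k,
\]
the three strategies of \cite[Section~5]{FMSS} for choosing $\nu_k\ge0$ read as follows.
\begin{itemize}[leftmargin=3em]
\item[\bf(A1)] There is $\Delta_{\min}\in[0,1)$ such that, for every $k$, we have $\nu_{k+1}\le(1-\Delta_{k+1})s_k$ with some $\Delta_{k+1}\in[\Delta_{\min},1]$.
\item[\bf(A2)] The series $\sum_k\nu_k$ converges.
\item[\bf(A3)] For each $\delta>0$, the bound $\nu_k\le\delta\|d^k\|^2$ holds for all large $k$.
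\end{itemize}
These rules are adapted from \cite{FSS}. The first one includes the linesearches of Grippo, Lampariello, and Lucidi \cite{GLL} and of Zhang and Hager \cite{ZH}. For relaxation terms $\nu_k$ in smooth optimization, see \cite{GS}.

\section{Convergence Analysis}\label{sec6}

We can now prove the main theorem. Its cases (a)--(d) give Theorems~17, 18, 19, and 20(ii) of \cite{FMSS}, in this order, and its last assertion gives Theorem~20(i). Theorem~20 is stated there only for $\varepsilon_k\equiv0$.

\begin{theorem}\label{main}
Let $\sum_k\varepsilon_k<\infty$, and suppose that $(\nu_k)_{k\in\N}$ satisfies one of the following:
\[
\text{\rm(a) (A2);}\qquad\text{\rm(b) (A3);}\qquad
\text{\rm(c) (A1) with }\Delta_{\min}>0;\qquad\text{\rm(d) (A1) with }\nu_k\to0.
\]
Then $d^k\to0$, and all accumulation points of $(x^k)_{k\in\N}$ are critical for \eqref{dc}. Moreover, {\rm(A1)} and $\sum_k\varepsilon_k<\infty$ alone imply that $(\phi(x^k)+\nu_k)_{k\in\N}$ converges, and this sequence is nonincreasing if $\varepsilon_k\equiv0$.
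\end{theorem}
\begin{proof}
Take $u=-d^k$ in \eqref{key}, and then use $\phi(x^{k+1})\le\phi(y^k)+\nu_k$ from \eqref{ls}. This gives
\begin{equation}\label{dec}
c\|d^k\|^2\le\phi(x^k)-\phi(y^k)+\varepsilon_k\le s_k.
\end{equation}
In particular, $s_k\ge0$. With $M:=\phi(x^0)-\bar\phi+\sum_k\varepsilon_k$, telescoping yields
\begin{equation}\label{tel}
\sum_{k<N}(s_k-\nu_k)\le\phi(x^0)-\bar\phi+\sum_{k<N}\varepsilon_k\le M\quad\text{for all }N.
\end{equation}
If a series has eventually nonnegative terms and its partial sums are bounded above, then its terms tend to zero. We use this to show that $s_k\to0$.
\begin{itemize}
\item Under (A2), we have $\sum_{k<N}s_k\le M+\sum_k\nu_k$, so $s_k\to0$.
\item Under (A3), we have $\nu_k\le(c/2)\|d^k\|^2\le s_k/2$ for large $k$, so $0\le s_k/2\le s_k-\nu_k\to0$.
\item Under (A1), shifting the index of $\nu_k$ in \eqref{tel} gives $\sum_{k<N}(s_k-\nu_{k+1})\le M+\nu_0$, so $0\le\Delta_{\min}s_k\le s_k-\nu_{k+1}\to0$. Thus $s_k\to0$ if $\Delta_{\min}>0$ or if $\nu_k\to0$.
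\end{itemize}
By \eqref{dec}, $d^k\to0$ in all four cases.

Now let $x^{k_j}\to\bar x$, so that also $y^{k_j}\to\bar x$. Fix $u$ and let $k=k_j\to\infty$ in \eqref{key}. Since $g$ and $h$ are continuous, $d^k\to0$, and $\varepsilon_k\to0$, we obtain \eqref{primal}. By Lemma~\ref{crit}, the point $\bar x$ is critical.

Finally, the increments of $\phi(x^k)+\nu_k$ equal $\varepsilon_k-(s_k-\nu_{k+1})$. Under (A1), both $\varepsilon_k$ and $s_k-\nu_{k+1}$ are nonnegative and summable, which proves the last assertion.
\end{proof}

\begin{remark}
Let us compare the two proofs. Ours consists of Lemma~\ref{crit}, Proposition~\ref{exch}, and the argument just given. Estimate \eqref{dec} and the use of $\phi(x^k)+\nu_k$ under (A1) are shared with \cite{FMSS,FSS}. The following parts of \cite{FMSS} are no longer needed:
\begin{enumerate}[label={\bf(\roman*)}]
\item the local boundedness and closedness of the subdifferential mapping (Proposition~2 there);
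\item the compactness argument for $(\xi^k)$, the transfer of its limit to $(w^k)$, and the two separate limit passages for $\partial g$ and $\partial_{\varepsilon_k}h$ (Proposition~16 there);
\item the reduction of (A1) with $\Delta_{\min}>0$ to (A2) (Remark~7 there) and the separate treatment of $\nu_k\to0$, since one shifted sum settles both cases.
\end{enumerate}
The only added ingredient is Lemma~\ref{crit}, which concerns a single point and involves no sequences.
\end{remark}

\begin{remark}
The strong convexity of $h$ has not been used so far. With it, Theorem~\ref{main} extends to all $\theta\in[0,\sigma)$. Given $t\in(0,1]$, bound $h(x^k-tu)$ from below using $w^k\in\partial_{\varepsilon_k}h(x^k)$ and from above using \eqref{sc}, as is done for $t=1/2$ in \cite[Lemma~3.4]{KKMTV}. Division by $t$ gives
\[
h(x^k-u)\ge h(x^k)-\langle w^k,u\rangle+\frac{\sigma}{2}(1-t)\|u\|^2-\frac{\varepsilon_k}{t}.
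\]
So \eqref{key} holds with $\sigma(1-t/2)$ in place of $\sigma/2$ and $\varepsilon_k/t$ in place of $\varepsilon_k$. Fix $t$ with $\sigma(1-t/2)>\theta$. Enlarging $\varepsilon_k$ preserves (A1), and hence the proof applies with these replacements.
\end{remark}

\section{Stepsize and Iteration-Complexity Bounds}\label{sec7}

This section recovers the quantitative results of \cite{FMSS}. We use \eqref{dec} and the first inequality in \eqref{tel}, which hold for arbitrary $\nu_k,\varepsilon_k\ge0$. We begin with the range of acceptable stepsizes found in \cite[Theorem~14]{FMSS}.

\begin{proposition}
Let $d^k\ne0$ and $\nu_k>0$. Then $D_k:=g(y^k+d^k)+g(x^k)-2g(y^k)+\varepsilon_k$ is positive, and \eqref{ls} holds whenever $0<\lambda\le\min\{1,\nu_k/D_k,\sigma/\rho\}$.
\end{proposition}
\begin{proof}
We omit the index $k$. Since $y$ is the midpoint of $x$ and $y+d$, \eqref{sc} gives $D\ge\sigma\|d\|^2>0$. Applying \eqref{sc} to $g$ on the segment $[y,y+d]$ and to $h$ on the segment $[x,y+\lambda d]$, we get
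\begin{align*}
g(y+\lambda d)-g(y)&\le\lambda\big(g(y+d)-g(y)\big)-\frac{\sigma}{2}\lambda(1-\lambda)\|d\|^2,\\
h(y)-h(y+\lambda d)&\le\lambda\big(h(x)-h(y)\big)-\frac{\sigma}{2}\lambda(1+\lambda)\|d\|^2.
\end{align*}
The first inequality in \eqref{dec}, which does not involve the linesearch, gives $h(x)-h(y)\le g(x)-g(y)+\varepsilon$. Adding the two lines therefore yields
$\phi(y+\lambda d)-\phi(y)\le\lambda D-\sigma\lambda\|d\|^2\le\nu-\rho\lambda^2\|d\|^2$.
\end{proof}

The complexity bounds come from the same summation as in \cite[Section~7]{FMSS}.

\begin{proposition}
For every $N\ge1$, we have
\begin{equation}\label{c1}
\min_{k<N}\|d^k\|^2\le\frac{\phi(x^0)-\bar\phi+\sum_{k<N}(\nu_k+\varepsilon_k)}{cN}.
\end{equation}
If $q\in[0,1)$ and $\nu_k+\varepsilon_k\le qc\|d^k\|^2$ for all $k\ge k_0$, then also
\begin{equation}\label{c2}
\min_{k<N}\|d^k\|^2\le\frac{\phi(x^0)-\bar\phi+\sum_{k<k_0}(\nu_k+\varepsilon_k)}{(1-q)cN}.
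\end{equation}
\end{proposition}
\begin{proof}
By \eqref{dec} and \eqref{tel}, $c\sum_{k<N}\|d^k\|^2\le\phi(x^0)-\bar\phi+\sum_{k<N}(\nu_k+\varepsilon_k)$, which gives \eqref{c1}. For \eqref{c2}, bound the terms with $k\ge k_0$ on the right by $qc\sum_{k<N}\|d^k\|^2$ in total and move this sum to the left.
\end{proof}

Estimate \eqref{c1} contains \cite[Theorem~21]{FMSS}. Since $d^k\ne0$ for all $k$, it also shows that $\liminf_k\|d^k\|=0$ when the averages of $\nu_k$ and $\varepsilon_k$ tend to zero, which is \cite[Theorem~23]{FMSS}. Estimate \eqref{c2} with $q=2\xi$ is the bound reached in the proof of \cite[Theorem~22]{FMSS}, where $\xi\in(0,1/2)$ is a parameter. The statement of that theorem displays $1-\xi$ where its proof gives $1-2\xi$, and we claim only the latter constant.

\section{Conclusions}\label{sec8}

We have proved the convergence theorem for InmBDCA from the single inequality \eqref{key}, used once with $u=-d^k$ and once with $u$ fixed. The linesearch enters only through the bound $\phi(x^{k+1})\le\phi(y^k)+\nu_k$, so the proof applies to any boosting step with this property.

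The passage to the limit relies on the continuity of $g$ and $h$, which is automatic for the real-valued components considered here and in \cite{FMSS}. A natural next question is how far this approach extends to components with infinite values, and thereby to constrained DC programs.

\end{document}
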